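\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\MW}{{\sc Max-Weight}}

\begin{document}
\title{The Price of Link Outages for the Max-Weight Protocol in Adversarial Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the queues of the \MW{} protocol can become when an adversary controls the traffic and the edge rates, the load is $1-\ep$, and nonzero rates lie in $[1,\rho]$. Lim, Jung and Andrews proved stability in this model, exhibited exponentially large queues, and asked for simple conditions on the rate sets that exclude them.

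We answer their question for conditions on the \emph{topologies}, the sets of edges that can be up in one slot. The \emph{height} $h$ of a family of topologies is the largest number of times that adding a topology can connect further queues to their destinations. In every multi-hop network whose family is closed under unions, for $\rho\ge8$ and $\ep\le1/8$, we force a backlog of $\Omega(\ep^{-(h-1)})$, and of $\Omega(\ep^{-h})$ under a mild nondegeneracy condition. The rates in these examples depend on $\ep$. For every family we prove an upper bound of $O(\ep^{-h})$, which is polynomial in the network size when $h$ is fixed. For single-hop networks and $\rho\ge8$ we find the exact exponent of $1/\ep$ for every family.

Consequently, for $\rho\ge 8$, the worst-case exponent is $m$ if there are $m$ topologies, $k+1$ if at most $k$ edges are down at a time, and $2^k$ if outages are caused by $k$ jammers with fixed footprints.
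\end{abstract}

\section{Introduction}
The \MW{} protocol of Tassiulas and Ephremides \cite{TE} and Awerbuch and Leighton \cite{AL} needs no statistical knowledge of the network, and it remains stable when there are no statistics to know. Stability against an adversary was shown for static networks in \cite{AKOR}, and for dynamic networks without interference in \cite{AKK,AJS}. Lim, Jung and Andrews \cite{LJA} extended it to arbitrary time-varying interference at any load $1-\ep<1$.

The queues can nevertheless be very long. Adapting a critically loaded example of Andrews and Zhang \cite{AZ}, the authors of \cite{LJA} built a queue of size $(1-\ep)2^{N-1}$ on $N$ links. They closed by asking whether some simple condition on the sets of feasible rates prevents this. Later work has bounded utility and backlog over a finite horizon \cite{LM,LTX}, and queue peaks for a fixed set of schedules \cite{LTaX}. We know of no earlier result that describes the worst backlog between the always connected case, where the usual drift argument gives $O(1/\ep)$, and the unrestricted case.

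In this paper we show that the worst backlog is governed by a combinatorial parameter of the outage patterns. Our lower bound applies to every network whose patterns are closed under unions. An upper bound for all networks matches it in its dependence on $\ep$, apart from one factor of $1/\ep$ in a degenerate case. We thus obtain sufficient conditions of the kind requested in \cite{LJA}, together with the limit of what each one can deliver.

\subsection{Discussion}
The examples of \cite{AZ,LJA} use one queue as a decoy that draws service away from the next. We keep this idea but make the interference \emph{weak}: serving the decoy lowers the rate of a target queue only from $1+4\ep$ to $1$. The protocol accepts this loss until the target is about $1/\ep$ times as long as the decoy, and the loss is enough to make the target grow. The decoy must be refilled many times, and the target must be cut off meanwhile, since it would otherwise drain. Each further factor of $1/\ep$ therefore needs a further level of disconnection.

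The upper bound shows that the adversary can do no better. As with the bad packets of \cite{LJA}, we use an induction that tolerates a budget of exceptions. Our induction is on the topologies in use, and an exception costs only the height of the queues at the current level. Induction on the set of moves in use also underlies the perceptron boundedness theorem \cite{BL}; see \cite{Harks} for recent quantitative work. Comparing queues with those of the adversary's own schedule is a familiar device; see, e.g., \cite{AKK}.

\subsection{Why restrict the topologies}
An operator may know little about fading and still know that only a few links fail together, or that there are only a few jammers. Such knowledge restricts which rates are zero and says nothing about the others. The simulations in \cite{LJA} are also of this kind. They cycle through three topologies, and the queues there stay between those seen in fixed environments. Our results show that this comparison fails in the worst case. There are three rate sets that give backlog $O(1/\ep)$ separately and $\Omega(\ep^{-3})$ together.

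\subsection{The Model}
We use the model of \cite{LJA}. The network is a directed graph with edge set $E$, and each destination $d$ is a set of nodes. A pair $(v,d)$ is a \emph{queue} if $v\notin d$ and a \emph{sink} otherwise. There are $N$ queues, initially empty, and $q^t$ is the vector of their sizes at the start of slot $t$. Vectors indexed by queues are taken to be zero at sinks. An edge $e=(v,u)$ has an \emph{arc} from $(v,d)$ to $(u,d)$ for each queue $(v,d)$. Let $w_e(x)$ be the maximum of $0$ and the drops $x_i-x_k$ over the arcs $(i,k)$ of $e$.

In slot $t$ the adversary offers a compact set of rate vectors $R(t)\subseteq(\{0\}\cup[1,\rho])^E$, closed under replacing coordinates by zero. Thus $R_{\min}$ is scaled to $1$, and $\rho=R_{\max}/R_{\min}$. We specify a rate set by listing vectors that generate it under this operation. Throughout, $0<\ep<1$ and $\lambda=1-\ep$. \emph{Window} $j$ consists of slots $j\om,\dots,(j+1)\om-1$.

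\begin{definition}
An $A(\om,\ep)$ adversary chooses rate sets and injections for which there are vectors $r^*(t)\in R(t)$ and a fractional \emph{reference routing} with two properties. Data injected in slot $t$ is delivered by slot $t+\om-1$. In each window, edge $e$ carries at most $\lambda\sum_t r^*_e(t)$, where the sum is over that window.
\end{definition}

In \cite{LJA} only a $1-\ep/2$ fraction of each packet has to be delivered. Our lower bounds hold unchanged for that definition. Scaling up the delivered part shows that our upper bounds hold with $\ep/2$ in place of $\ep$. Note that an $A(1,\ep)$ adversary is also an $A(\om,\ep)$ adversary.

The \emph{topology} of slot $t$ is the set of edges that have positive rate in some vector of $R(t)$. For a family $\F$ of edge sets, let $B(\F)$ be the supremum of the backlog $\|q^t\|_1$ under \MW{}, over all times and all $A(\om,\ep)$ adversaries whose topologies belong to $\F$.

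\begin{definition}
A queue is \emph{live} in an edge set $P$ if $P$ contains a path from its node to its destination. Take a sequence $P_1,P_2,\dots$ in $\F$, and count the indices $j$ for which $P_1\cup\dots\cup P_j$ has more live queues than $P_1\cup\dots\cup P_{j-1}$. The \emph{height} of $\F$ is the largest possible count. We call $\F$ \emph{nondegenerate} if each member that has a live queue has live queues at two or more nodes.
\end{definition}

\begin{theorem}\label{t:low}
Let $\rho\ge8$ and $\ep\le1/8$. In any network, let $\F$ be closed under unions and have height $h\ge1$. If $\F$ is nondegenerate, then
$$B(\F)\ge\frac{3\rho}{4}\Big(\frac{\rho}{24N\ep}\Big)^{h}.$$
Without nondegeneracy the same bound holds with exponent $h-1$.
\end{theorem}

\subsection{The Protocol}
We treat the standard protocol, which is the case $\beta=1$ of \cite{LJA}. In slot $t$, with $w_e=w_e(q^t)$, it proceeds as follows.
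\begin{enumerate}
\item Select $r\in R(t)$ maximizing $\wt(r)=\sum_e w_e\min\{r_e,w_e/2\}$.
\item On each edge $e$, send $s_e=\min\{r_e,w_e/2\}$ along an arc with drop $w_e$.
\item Add the injected data and discard the delivered data.
\end{enumerate}
Ties are broken arbitrarily. If step 2 asks a queue for more than it holds, the amounts leaving that queue are reduced in any feasible way. Our results hold for all such rules.

\section{Drift analysis}
We first record what the usual argument gives. Let $p^j$ be the vector of data held by the reference routing at the start of window $j$, and let $E_j$ be the union of the topologies in that window. Put
$$x^j=q^{j\om}-p^j,\qquad \delta^j=x^{j+1}-x^j,\qquad \Lambda=5\om\rho|E|,$$
$$W_j=\sum_{t\text{ in window }j}\ \max_{r\in R(t)}\sum_e r_ew_e(x^{j+1}).$$
We call $x^j$ a \emph{state}. Injections cancel in $\delta^j$, which is the effect of the protocol's transmissions minus the effect of the reference transmissions.

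\begin{lemma}\label{l:drift}
For every window $j$:
\begin{enumerate}
\item[(a)] $\|\delta^j\|_1\le\Lambda$, all coordinates of $x^j$ are at least $-\Lambda$, and $\|q^t-x^{j+1}\|_1\le\Lambda$ for each slot $t$ of the window.
\item[(b)] If the protocol uses arc $(i,k)$ in the window, then $x_i^{j+1}\ge x_k^{j+1}-\Lambda$.
\item[(c)] $W_j\ge w_e(x^{j+1})$ for all $e\in E_j$.
\item[(d)] $x^{j+1}\cdot\delta^j\le-\ep W_j+\Lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The protocol and the reference each transmit at most $\Lambda/5$ in a window. By the delivery deadline, $\|p^j\|_1\le\Lambda/5$ and at most $2\Lambda/5$ is injected in a window. This gives (a). The protocol only sends from a longer queue to a shorter one, which gives (b). Part (c) holds because nonzero rates are at least $1$.

The reference contributes at most $\lambda W_j$ to (d). Consider the protocol in slot $t$. Since $w\min\{r,w/2\}\ge rw-\rho^2/2$, the selected weight is within $|E|\rho^2/2$ of $\max_r\sum_e r_ew_e(q^t)$. A queue that runs short holds less than $\rho|E|$, so shortages lose weight at most $\rho^2|E|^2$. Replacing $q^t$ by $x^{j+1}$ changes both the transmitted weight and the maximum by at most $\rho|E|\Lambda$. These errors total at most $3\om\rho|E|\Lambda\le\Lambda^2$ over the window.
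\end{proof}

If every queue is live in every slot, then $W_j\ge\max_i x_i^{j+1}/N$, and (d) bounds the backlog by $O(1/\ep)$. Otherwise the term $\Lambda^2$ can accumulate while the long queues are cut off. The question is how much of it the adversary can keep.

\section{Main Results}
The following bound complements Theorem~\ref{t:low}. It needs no closure assumption and allows any $\rho\ge1$. Let $\nu=\max\{N,|E|,100\}$.

\begin{theorem}\label{t:up}
In any network, a family $\F$ of height at most $h$ satisfies
$$B(\F)\le5\nu^8\om\rho\,\Big(\frac{5\nu^7\om\rho}{\ep}\Big)^h.$$
\end{theorem}

Hence, for a fixed network and window length, a nondegenerate family in Theorem~\ref{t:low} has $B(\F)=\Theta(\rho^{h+1}\ep^{-h})$.

For single-hop networks we can remove the closure assumption altogether. A \emph{single-hop network} consists of $N$ node-disjoint links, each with one queue whose destination is the head of the link. We identify a link with its queue.

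\begin{definition}
The \emph{connected height} of $\F$ is the greatest length of a sequence $P_1,\dots,P_c$ in $\F$ such that $|P_1|\ge2$ and each later $P_j$ contains both a link in $P_1\cup\dots\cup P_{j-1}$ and a link outside it. It is $0$ if no member has two links.
\end{definition}

\begin{theorem}\label{t:single}
In a single-hop network, let $\F$ have a nonempty member and connected height $c$. Then
$$\frac{3\rho}{4}\,3^{-c(c+1)/2}\Big(\frac{\rho}{24\ep}\Big)^c\le B(\F)\le8N\om\rho\Big(\frac{4N\rho}{\ep}\Big)^c,$$
where the lower bound assumes $\rho\ge8$ and $\ep\le1/8$.
\end{theorem}

\begin{corollary}\label{c:main}
In every network, each condition below implies the bound of Theorem~\ref{t:up} with the stated $h$. For each condition and each fixed $\rho\ge8$, some single-hop family that satisfies it has $B(\F)=\Omega(\ep^{-h})$ as $\ep\to0$.
\begin{enumerate}
\item[(a)] At most $m$ topologies occur: $h=m$.
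\item[(b)] In each slot at most $k$ edges are down: $h=k+1$.
\item[(c)] In each slot at most $k$ queues are not live: $h=k+1$.
\item[(d)] Each of $k$ jammers covers a fixed set of edges, and an edge is down exactly when an active jammer covers it: $h=2^k$.
\end{enumerate}
\end{corollary}
\begin{proof}
The height is at most the number of topologies, which gives (a) and (d). After the first topology of a sequence, each increase needs a new edge and a new live queue, which gives (b) and (c).

The family $\{1,2\},\{1,2,3\},\dots,\{1,\dots,h+1\}$ on $h+1$ links has connected height $h$, so (a)--(c) are sharp. For (d), take a link $e_X$ covered by exactly the jammers in $X$, for each set $X$ of jammers, and a second copy of $e_\emptyset$. If $Z$ is the set of silent jammers, the topology consists of the links $e_X$ with $X\subseteq Z$. Listing the sets $Z$ by size shows that the connected height is $2^k$.
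\end{proof}

Finally, the degree of the polynomial in the network size must also grow with the number of topologies. This is so even when each topology comes with a single rate set.

\begin{theorem}\label{t:size}
Let $m\ge1$ and $b=\lfloor N/(m+1)\rfloor\ge1$. On $N$ single-hop links, an $A(1,\ep)$ adversary using only $m$ distinct rate sets can force a backlog of at least
\begin{enumerate}
\item[(a)] $\frac{b\rho}{3}\big(\frac{b\rho}{350\ep}\big)^m$, if $\rho\ge2$ and $\ep\le1/4$;
\item[(b)] $\frac{\lambda b}{2}\big(\frac{\lambda^2b}{48}\big)^m$, using only the rates $0$ and $1$, at any load $\lambda\in(0,1)$.
\end{enumerate}
\end{theorem}

Since $c\le m$, Theorems \ref{t:single} and \ref{t:size} show that, for fixed $m$ and $\om$ and in the range of (a), the worst single-hop backlog with $m$ rate sets is $\Theta((N\rho)^{m+1}\ep^{-m})$. Taking $m=N-1$ replaces the base $2$ in the example of \cite{LJA} by $\rho/(350\ep)$.

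\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{t:low}}
Let $P$ be a topology. Let $\pi\subseteq P$ be a simple path from a queue $i$ to its destination, with first edge $e_0$, and let $a\in P\setminus\{e_0\}$ be an edge, the \emph{decoy}. In a \emph{pump slot} the rate set is generated by
\begin{itemize}
\item $u$, which gives rate $1+4\ep$ to each edge of $\pi$;
\item $v$, which gives rate $\rho$ to $a$ and rate $1$ to each edge of $\pi\setminus\{a\}$;
\item for each $e\in P$, the vector that gives rate $1$ to $e$ alone.
\end{itemize}
The topology of this slot is $P$. The adversary injects $\lambda(1+4\ep)\ge1+2\ep$ into $i$, and the reference delivers it using $u$.

\begin{lemma}\label{l:pump}
Let $\rho\ge8$, $\ep\le1/8$ and $H\ge3\rho/4$. Suppose that at the start of a pump slot $w_a\ge H$, and $w_e<\rho H/(24|\pi|\ep)$ for all $e\in\pi$. Then the protocol gives total rate at most $1$ to the edges outside $\{a\}\cup(\pi\setminus\{e_0\})$.
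\end{lemma}
\begin{proof}
Changing from $u$ to $v$ gains weight at least $w_a(3\rho/8-3/2)>\rho H/6$ on $a$. It loses at most $4\ep\sum_{e\in\pi}w_e<\rho H/6$ elsewhere. So the protocol selects neither $u$ nor a vector obtained from $u$ by zeroing coordinates. All other vectors in the rate set have the stated property.
\end{proof}

Since $\F$ is closed under unions, it contains $P_1\subset\dots\subset P_h$ whose sets of live queues satisfy $\emptyset\ne S_1\subsetneq\dots\subsetneq S_h$. Put $\kappa=\rho/(24N\ep)$ and $H_j=\frac34\rho\kappa^j$. One injection of size $\lambda\rho$, at a queue that has an arc of $P_1$ into a sink, creates a drop of at least $H_0$. We may therefore assume $\kappa\ge1$.

Suppose that $\F$ is nondegenerate. We show by induction on $j$ that, \emph{after any legal history, the adversary can use $P_1,\dots,P_j$ to make $w_e\ge H_j$ for some $e\in P_j$.} The case $j=h$ gives the theorem. We use the fact that the backlog is bounded, which follows from Theorem~\ref{t:up}. The proof of that theorem is independent of this one.

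\emph{Base case.} There are queues $i,k\in S_1$ at different nodes such that, in $P_1$, queue $k$ has an arc into a sink and queue $i$ has an arc into a sink or into $k$. Indeed, if some queue is at distance two from the sinks, take it and its successor. Otherwise take any two live queues at different nodes. Let $a$ be the edge from $k$ to the sink, and let $\pi$ be the resulting path from $i$.

A \emph{refill slot} has the rate set of the pump slot with the generator $u$ removed. It injects $\lambda$ into $i$ and $\lambda(\rho-1)$ into $k$, which the reference delivers using $v$. After this slot $w_a\ge\lambda(\rho-1)\ge H_0$, and $q_i$ has fallen by at most $\ep$. If the goal has not been reached, we play a pump slot. By Lemma~\ref{l:pump} at most one unit leaves $i$, so $q_i$ rises by at least $2\ep$. We repeat these two slots. As $q_i$ is bounded, the goal is eventually reached.

\emph{Inductive step.} Let $j\ge2$. Some queue $i\in S_j\setminus S_{j-1}$ has an arc, on an edge $e_0\in P_j\setminus P_{j-1}$, into $S_{j-1}$ or a sink. Extend $e_0$ inside $P_{j-1}$ to a path $\pi$ to the destination. Let $M$ be the total data in the queues outside $S_{j-1}$. No edge of $P_{j-1}$ can take data out of that set of queues.

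Use the inductive hypothesis to obtain an edge $a\in P_{j-1}$ with $w_a\ge H_{j-1}$. This does not decrease $M$. If the goal for $j$ has not been reached, play a pump slot with $P_j$, $\pi$ and $a$. By Lemma~\ref{l:pump}, the edges outside $P_{j-1}$ get total rate at most $1$, so $M$ rises by at least $2\ep$. Since $M$ is bounded, repeating this reaches the goal.

If $\F$ is degenerate, we start from the drop $H_0$ given by one injection, and run the same induction with $H_{j-1}$ in place of $H_j$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{t:up}}
Simultaneous transmissions between queues of nearly equal size can overshoot and raise $\|x\|_2^2$, even when nothing is injected. We use a smoothed potential that ignores such moves. For $G>0$, let $\Pi_G$ be the polytope of vectors $z\in\mathbb{R}^N$ of the form
$$z_i=f_{i0}+\sum_{k\ne i}f_{ik},\qquad f_{ik}=-f_{ki}\in[-G,G],\qquad |f_{i0}|\le3NG,$$
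where $i,k$ range over the queues. Let $g^G(x)$ be $x$ minus its Euclidean projection on $\Pi_G$. We need two standard facts about projections on convex sets \cite{BC}. The function $\frac12\|g^G(x)\|_2^2$ is convex with gradient $g^G(x)$, and
\begin{equation}\label{e:firm}
\|g^G(x)-g^G(x')\|_2^2\le(g^G(x)-g^G(x'))\cdot(x-x').
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{l:smooth}
Let $g=g^G(x)$. Then (i) $|g_i-x_i|\le4NG$; (ii) $x_i\ge x_k-2G$ implies $g_i\ge g_k$; and (iii) $|x_i|\le2NG$ implies $g_i=0$.
\end{lemma}

The states of an interval $I=\{j_0,\dots,j_1-1\}$ of windows are $x^{j_0},\dots,x^{j_1}$, and we write $\Delta_If=f(x^{j_1})-f(x^{j_0})$. Our first use of the smoothing is to show that the state cannot move far unless many windows have large weight.

\begin{lemma}\label{l:move}
Let $G\ge2\Lambda$ and $\tau=\lceil G/\Lambda\rceil$. Call window $j$ \emph{steep} if $W_j\ge G$. If an interval has at most $\tau$ steep windows, then any two of its states differ by at most $12NG$ in each coordinate.
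\end{lemma}
\begin{proof}
Suppose that windows $j$ and $j+1$ are in the interval and neither is steep. By Lemma~\ref{l:drift}, every arc of $E_j\cup E_{j+1}$ has drop at most $G+\Lambda$ in $x^{j+1}$. Data moved by the reference in window $j$ goes on to a sink along such arcs. So each queue that it enters or leaves has $|x_i|\le N(G+\Lambda)+\Lambda\le2NG$ in both $x^j$ and $x^{j+1}$. The ends of an arc used by the protocol in window $j$ differ by at most $2G$ in both states.

By Lemma~\ref{l:smooth}(ii) and (iii), both $g^G(x^j)$ and $g^G(x^{j+1})$ are orthogonal to $\delta^j$. By (\ref{e:firm}) they are equal. There are at most $2\tau+1$ other windows, and by (\ref{e:firm}) each changes $g^G$ by at most $\Lambda$. Lemma~\ref{l:smooth}(i) now bounds the change in a coordinate of $x$ by $8NG+(2\tau+1)\Lambda\le12NG$.
\end{proof}

Our potential is $\Phi(x)=\frac12\|g^\Lambda(x)\|_2^2$. For $n\ge0$ define
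$$L_n=\nu^5\Lambda\Big(\frac{\nu^6\Lambda}{\ep}\Big)^n,\qquad A_n=4\Lambda L_n,\qquad \cost_n(I)=\Delta_I\Phi+\sum_{j\in I}(\ep W_j-A_n)^+.$$
The cost is additive over consecutive intervals.

For $F\subseteq E$, consider the members of $\F$ contained in $F$. Let $h(F)$ be the height of this subfamily, and let $S(F)$ be the set of queues that are live in its union. If $F'\subseteq F$ and $S(F')\ne S(F)$, then $h(F')<h(F)$, because a sequence attaining $h(F')$ can be extended. Call window $j$ \emph{good for $F$} if $E_j\cup E_{j+1}\subseteq F$, and \emph{bad} otherwise.

\begin{lemma}\label{l:main}
If $h(F)\le n$ and an interval $I$ has $b$ windows that are bad for $F$, then
$$\cost_n(I)\le\nu^2L_n^2+2A_nb.$$
\end{lemma}

We first deduce the theorem. Take $F=E$, so that no window is bad, and an interval starting at $0$. Then $\Phi(x^j)\le\nu^2L_h^2$ for all $j$. Lemmas \ref{l:drift}(a) and \ref{l:smooth}(i) give
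$$\|q^t\|_1\le\sqrt{2N}\,\nu L_h+4N^2\Lambda+\Lambda\le\nu^2L_h.$$
Theorem~\ref{t:up} follows because $\Lambda\le5\nu\om\rho$.

\medskip
\begin{proof}(Proof of Lemma~\ref{l:main})
We use induction on $n$. Write $L=L_n$, $A=A_n$ and $S=S(F)$, and let $O$ be the set of the remaining queues. Let $x_S$ and $x_O$ denote $x$ with the coordinates outside the indicated set replaced by zero. In a good window no data leaves $O$. Moreover, no reference transmission in a good window touches $O$, because the data concerned reaches a sink along edges of $E_j\cup E_{j+1}$.

Let $y^j=\|x_S^j\|_2$, which changes by at most $\Lambda$ in a window. Take a maximal run of consecutive states of $I$ with $y\ge L$. If the run contains a state with $y>3L$, the windows between its states form an \emph{excursion}. All other windows are \emph{low}, and a maximal run of low windows is a \emph{gap}. A low window ends with $y\le3L$. If $S=\emptyset$, as is the case for $n=0$, there are no excursions and the inductive hypothesis will not be used.

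\smallskip
\emph{Step 1: low windows.} Put $\Psi(x)=\Phi(x_O)$. For a low window $j$ let $g=g^\Lambda(x_O^{j+1})$. By convexity and Lemmas \ref{l:smooth}(i) and \ref{l:drift}(d),
\begin{equation}\label{e:any}
\Psi(x^{j+1})-\Psi(x^j)\le\sum_{i\in O}g_i\delta_i^j\le x^{j+1}\cdot\delta^j+3L\Lambda\le A-\ep W_j.
\end{equation}
Suppose that the window is also good, and let $\phi_j$ be the amount that the protocol sends from $S$ to $O$. By Lemmas \ref{l:drift}(b) and \ref{l:smooth}(ii), transmissions within $O$ contribute at most $0$ to the sum in (\ref{e:any}). A queue $k\in O$ that receives from $S$ has $x_k^{j+1}\le3L+\Lambda$, so $g_k\le4L$. Hence $\Psi$ rises by at most $4L\phi_j$. Combining the two estimates gives
\begin{equation}\label{e:low}
\Psi(x^{j+1})-\Psi(x^j)+(\ep W_j-A)^+\le
\begin{cases}4L\phi_j&\text{if $j$ is low and good,}\\ A&\text{if $j$ is low and bad.}\end{cases}
\end{equation}

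To bound the amounts $\phi_j$, define
$$U(x)=\max_{Y\subseteq O}\Big\{\sum_{i\in Y}(4L-x_i)+\Lambda|Y|^2\Big\}.$$
At every state $0\le U\le5NL$. Let $Y$ attain the maximum at $x=x^{j+1}$. Removing or adding one queue shows that
$$x_k\le4L+\Lambda(2|Y|-1)\ \ (k\in Y),\qquad x_i\ge4L+\Lambda(2|Y|+1)\ \ (i\in O\setminus Y).$$
Thus $Y$ contains every queue of $O$ with $x_k\le4L$. By Lemma~\ref{l:drift}(b), the protocol sends nothing from $Y$ to $O\setminus Y$ in window $j$. Evaluating the same $Y$ at $x^j$, we see that $U$ does not rise in a good window, and that it falls by at least $\phi_j$ in a good low window. In a bad window it rises by at most $\Lambda$. So the $\phi_j$ of the good low windows total at most $5NL+\Lambda b$. If $b_0$ of the low windows are bad, the left sides of (\ref{e:low}) therefore sum to at most
\begin{equation}\label{e:lowsum}
20NL^2+Ab+Ab_0.
\end{equation}

\emph{Step 2: from $\Psi$ to $\Phi$.} Integrating the gradient of $\Phi$ along the segment from $x_O$ to $x$ gives, with $y=\|x_S\|_2$,
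$$\big|\Phi(x)-\Psi(x)-\tfrac12y^2\big|\le4N\Lambda\|x_S\|_1\le\tfrac12\nu^2\Lambda y.$$
Every gap starts with $y\le3L+\Lambda$ and ends with $y\le3L$, so $\Phi-\Psi$ rises by at most $5L^2$ across it. A gap between two excursions starts and ends with $y\in[L,L+\Lambda]$. Across such a gap the rise is at most $2\nu^2\Lambda L$.

\smallskip
\emph{Step 3: excursions.} Here $S\ne\emptyset$, so $n\ge1$. Write $L'=L_{n-1}$ and $A'=A_{n-1}$, and set
$$G=\frac{L}{\nu^4}=\frac{\nu^2\Lambda L'}{\ep},\qquad\tau=\lceil G/\Lambda\rceil,\qquad T=2\tau+3,\qquad Z=\frac{\tau\ep G}{4}.$$
Since $T\le3\tau$, $\tau\ep\ge\nu^2L'\ge\nu^7\Lambda$ and $\nu\ge100$, we have
\begin{equation}\label{e:par}
\nu^2L'^2+2A'\nu T\le\Big(\frac1{\nu^2}+\frac{24}{\nu}\Big)\tau\ep G\le Z,\qquad2\nu^2\Lambda L\le Z\le L^2.
\end{equation}

Call an edge of $F$ \emph{frequent} in an interval $J$ if it lies in $E_j\cup E_{j+1}$ for at least $T$ windows $j\in J$. Cut each excursion, from left to right, into \emph{rounds}. A round is \emph{complete}, and ends, as soon as its set $F_J$ of frequent edges has $S(F_J)=S$. The last round may be incomplete.

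For a round $J$, let $F'$ consist of the edges of $F$ that lie in $E_j\cup E_{j+1}$ for more than $T$ windows $j\in J$. These edges were already frequent before the last window of $J$. So $S(F')\ne S$ and $h(F')\le n-1$. If $b_J$ windows of $J$ are bad for $F$, then at most $b_J+\nu T$ are bad for $F'$. The inductive hypothesis and (\ref{e:par}) give $\cost_{n-1}(J)\le Z+2A'b_J$. In a steep window,
$$(\ep W_j-A')^+-(\ep W_j-A)^+\ge\ep G-A'\ge3Z/\tau,$$
and in every window this difference is nonnegative. Hence a round with $\sigma_J$ steep windows has
\begin{equation}\label{e:round}
\cost_n(J)\le Z+Ab_J-3Z\sigma_J/\tau.
\end{equation}

We claim that a complete round has more than $\tau$ steep windows. At its first state $y\ge L$, so some $i\in S$ has $x_i\ge L/\sqrt N$. This queue has a path to a sink consisting of at most $N$ frequent edges. One arc of the path has drop at least $L/N^{3/2}\ge25NG$. If the claim failed, Lemma~\ref{l:move} would keep this drop at least $G$ throughout the round. The edge of this arc lies in $E_j$ for at least $(T-1)/2=\tau+1$ windows of the round. All of these would be steep by Lemma~\ref{l:drift}(c), a contradiction.

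An excursion that is followed by a gap also has more than $\tau$ steep windows. Indeed, $y$ falls in it from above $3L$ to at most $L+\Lambda$. So some coordinate changes by more than $L/\sqrt N>12NG$, and Lemma~\ref{l:move} applies.

Now sum (\ref{e:round}) over an excursion with $\ell$ complete rounds, leaving aside the terms $Ab_J$. The result is at most $(\ell+1)Z-3\ell Z\le Z$. If a gap follows the excursion, it is at most $(\ell+1)Z-3\max\{\ell,1\}Z\le-Z$.

\smallskip
\emph{Step 4: the total.} By (\ref{e:par}), the rise of $\Phi-\Psi$ across a gap between two excursions is cancelled by the term $-Z$ of the preceding excursion. There are at most two other gaps, and they add at most $10L^2$. At most one excursion is not followed by a gap, and it adds at most $Z\le L^2$. The terms $Ab_J$ sum to $A(b-b_0)$. Together with (\ref{e:lowsum}), this gives
$$\cost_n(I)\le(20N+11)L^2+2Ab\le\nu^2L^2+2Ab.$$
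\end{proof}

\section{Characterization of the queue sizes in single-hop networks}
In this section we prove Theorem~\ref{t:single}. The height alone is not the answer here. The family of all single links has height $N$, but it offers no decoys, and its connected height is $0$.

\subsection{The lower bound}
We first show how to pass a long queue from one link to another. Let $e$ and $e'$ be distinct links of a topology $P$. Offer the rate set generated by the indicator vectors of $P\setminus\{e\}$ and $P\setminus\{e'\}$, and inject $\lambda$ into $e'$. Repeat this while $q_e>q_{e'}$. In each such slot the protocol serves $e$ and not $e'$. So $q_{e'}$ rises by $\lambda$, $q_e$ does not rise, and $q_e+2q_{e'}$ does not fall. The process therefore stops, and $q_{e'}$ is then at least one third of the initial $q_e$. We call this a \emph{transfer}.

Let $P_1,\dots,P_c$ attain the connected height, and let $U_j=P_1\cup\dots\cup P_j$. Put $H_0=3\rho/4$ and $H_j=3^{-j}\rho H_{j-1}/(24\ep)$. One injection raises any link of a topology to $H_0$, which settles the case $c=0$. For $j\ge1$ we claim that, from any queue sizes, the adversary can use $P_1,\dots,P_j$ to raise any chosen link $e\in U_j$ to $H_j$.

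For $j=1$, take distinct links $i,a\in P_1$ and alternate refill and pump slots, as in the base case of Theorem~\ref{t:low}. Here $|\pi|=1$, so this raises $q_i$ to $\rho H_0/(24\ep)$.

For $j\ge2$, take $i\in P_j\setminus U_{j-1}$ and $a\in P_j\cap U_{j-1}$. By induction, or by one injection, raise $q_a$ to $\max\{H_{j-1},H_0\}$ using $P_1,\dots,P_{j-1}$. This leaves $q_i$ unchanged. If $q_i<\rho H_{j-1}/(24\ep)$, a pump slot on $P_j$ raises $q_i$ by at least $2\ep$, by Lemma~\ref{l:pump}. Repeat until $q_i$ reaches that threshold.

In both cases, $i$ is joined to $e$ by at most $j$ steps, each between two links of one of $P_1,\dots,P_j$. Transfers along these steps give $q_e\ge H_j$. The case $j=c$ is the lower bound. \hfill$\Box$

\subsection{The upper bound}
Spread the reference's use of link $e$ in each window over the slots of that window, in proportion to $r_e^*(t)$. This gives amounts $0\le f_e(t)\le\lambda r^*_e(t)$. In this subsection let $x^t=\sum_{t'<t}(f(t')-s(t'))$, where $s(t')$ is the service given by the protocol. During window $j$, the cumulative injection into $e$ and the cumulative $f_e$ both lie between the reference's total use of $e$ through window $j-1$ and its total use through window $j+1$. Hence $|x_e^t-q_e^t|\le2\om\rho$.

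Call a nonempty set $C$ of links a \emph{cluster} if, for every partition of $C$ into two nonempty parts, some member of $\F$ inside $C$ meets both parts. Single links are clusters. Let $c(C)$ be the connected height of the members of $\F$ inside $C$. If $C\subsetneq C'$ are clusters, then $c(C)<c(C')$, since a longest sequence inside $C$ can be extended (or started, if it is empty) inside $C'$.

Let $K_n=6\om\rho(4N\rho/\ep)^n$. For a collection $\C$ of disjoint clusters, possibly empty, define
$$V_\C(x)=\sum_{e\notin\bigcup\C}x_e^2+\sum_{C\in\C}|C|K_{c(C)}^2,\qquad V(x)=\max_\C V_\C(x).$$
We show that $V(x^t)$ never increases. Then $\|x^t\|_2^2\le V(0)\le NK_c^2$. So $\|q^t\|_1\le NK_c+2N\om\rho$, which implies the stated bound.

Fix a slot $t$ with topology $P$, and write $x=x^t$, $x'=x^{t+1}$ and $q=q^t$. Let $\C$ attain $V(x')$, and put $Y=P\setminus\bigcup\C$. Since $f$ and $s$ vanish outside $P$,
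\begin{equation}\label{e:V}
V(x')-V(x)\le V_\C(x')-V_\C(x)\le2\sum_{e\in Y}x'_e(f_e-s_e).
\end{equation}
We may assume $Y\ne\emptyset$. The union $C^*$ of $P$ and the members of $\C$ that meet $P$ is a cluster, and it strictly contains each of those members. Let $n=c(C^*)$. Replacing those members by $C^*$ cannot increase $V_\C(x')$, so $\sum_{e\in Y}(x'_e)^2\ge|Y|K_n^2$. All coordinates of $x'$ are at least $-2\om\rho$. Hence some $e^*\in Y$ has $x'_{e^*}\ge K_n$, and $q_{e^*}\ge K_n-3\om\rho\ge K_n/2$.

If $n=0$, then $P=\{e^*\}$. As $q_{e^*}\ge2\rho$, the protocol serves this link at its highest offered rate. So $s_{e^*}\ge f_{e^*}$, and (\ref{e:V}) is at most $0$.

Let $n\ge1$. Deleting from $\C$ a member $C$ that meets $P$ cannot increase $V_\C(x')$ either, so $\sum_{e\in C}(x'_e)^2\le|C|K_{n-1}^2$. By the Cauchy--Schwarz inequality, $\sum_{e\in P\setminus Y}|x'_e|\le NK_{n-1}$. Let $W=\max_{r\in R(t)}q\cdot r$. Then $W\ge K_n/2$, $q\cdot f\le\lambda W$ and $q\cdot s\ge W-N\rho^2/2$. Therefore
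\begin{align*}
\sum_{e\in Y}x'_e(f_e-s_e)&\le q\cdot(f-s)+3N\om\rho^2+N\rho K_{n-1}\\
&\le-\ep K_n/2+2N\rho K_{n-1}=0.
\end{align*}
This completes the proof of Theorem~\ref{t:single}. \hfill$\Box$

\section{Dependence on the network size}
We now prove Theorem~\ref{t:size} by using many decoys at once. For part (a) put $(\sigma,\eta)=(1,4\ep)$. For part (b) put $(\sigma,\eta)=(0,1)$ and $\rho=1$. In both cases $\sigma+\eta\le\rho$ and $2\sigma+\eta\le3$, and
\begin{equation}\label{e:gain}
\lambda(\sigma+\eta)>\sigma,\qquad\lambda(2\sigma+\eta)>2\sigma.
\end{equation}
Both parts follow once we force a backlog of at least
\begin{equation}\label{e:goal}
\frac{\lambda b\rho}{2}\Big(\frac{\lambda^2b\rho}{48\eta}\Big)^m.
\end{equation}

Take disjoint groups $X_0,\dots,X_m$ of $b$ links each. For $1\le j\le m$, the rate set $R_j$ has two generators for every $i\in X_j$. The vector $u^i$ gives rate $\sigma+\eta$ to $i$ alone. The vector $v^i$ gives rate $\sigma$ to $i$ and rate $\rho$ to every link of $X_{j-1}$.

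In the first slot, offer $R_1$ and inject $\lambda\rho$ into each link of $X_0$. This already gives (\ref{e:goal}) unless $\lambda^2b\rho\ge48\eta$, which we now assume. Put
$$\kappa=\frac{\lambda b\rho}{4\eta},\qquad H_j=\frac{\lambda\rho}{2}\Big(\frac\kappa2\Big)^j.$$
Then $\kappa\ge12/\lambda$, so for $j\ge1$ we have $H_j\ge3$ and $H_j+3\le\kappa H_{j-1}$.

For $j\ge1$, each step below adds at most $3$ to a link of $X_j$ that holds less than $H_j$. So the links of $X_j$ always hold less than $\kappa H_{j-1}$. Consequently, whenever all links of $X_{j-1}$ hold at least $H_{j-1}$, every $i\in X_j$ satisfies
$$\wt(v^i)-\wt(u^i)\ge bH_{j-1}\frac{\lambda\rho}{4}-\eta q_i=\eta(\kappa H_{j-1}-q_i)>0.$$
A slot with rate set $R_j$ then removes at most $\sigma$ from $X_j$.

We show by induction that the adversary can raise all links of $X_j$ to $H_j$ using $R_1,\dots,R_j$. While some $i\in X_j$ holds less than $H_j$, it performs the following step.

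For $j=1$, it offers $R_1$ twice, injecting $\lambda u^i$ and then $\lambda v^i$. Each link of $X_0$ holds at least $\lambda\rho$ before the first of these slots. It holds at least $\lambda\rho/2=H_0$ before the second, since a slot removes at most half of a queue. It again holds at least $\lambda\rho$ afterwards, and no other rate set touches $X_0$. So the total in $X_1$ rises by at least $\lambda(2\sigma+\eta)-2\sigma$.

For $j\ge2$, it first raises all links of $X_{j-1}$ to $H_{j-1}$, which does not affect $X_j$. It then offers $R_j$ once and injects $\lambda u^i$. The total in $X_j$ rises by at least $\lambda(\sigma+\eta)-\sigma$.

By (\ref{e:gain}) each step gains a fixed positive amount, while the total in $X_j$ stays below $b(H_j+3)$. So the process ends. For $j=m$ the backlog is at least $bH_m$, which is at least (\ref{e:goal}). \hfill$\Box$

\section{Conclusion}
Bounded height is a simple condition under which the adversarial backlog of \MW{} is polynomial in the network size, the window length, the rate ratio and $1/\ep$. For families closed under unions and $\rho\ge8$, the height also determines the worst-case exponent of $1/\ep$ to within one, and it does so exactly in the nondegenerate case.

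Two questions remain. We do not know the exact exponent for multi-hop families that are not closed under unions. Also, our lower bounds in terms of $\ep$ use the two nearby rates $1$ and $1+4\ep$. Theorem~\ref{t:size}(b) shows that the rates $0$ and $1$ still allow backlog of order $N^{m+1}$ with $m$ topologies, but we have no family-by-family description for a fixed finite list of rates.

\appendix[Proof of Lemma~\ref{l:smooth}]
Let $z=x-g$ be the projection of $x$ on $\Pi_G$, and let $f$ be any representation of $z$. Part (i) holds because $|z_i|\le4NG$.

The projection maximizes the inner product with $g$ over $\Pi_G$, and
$$g\cdot z=\sum_if_{i0}g_i+\sum_{i<k}f_{ik}(g_i-g_k).$$
Put $g_0=0$. It follows that $f_{il}$ takes its largest allowed value when $g_i>g_l$, and its smallest when $g_i<g_l$. This includes the case $l=0$.

For (ii), suppose that $g_k>g_i$. Then $f_{ki}=G$ and $f_{ik}=-G$. Every other index $l$, including $0$, has $g_k>g_l$ or $g_l>g_i$, and in either case $f_{kl}\ge f_{il}$. So $z_k-z_i\ge2G$, and hence $x_k-x_i>2G$.

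For (iii), suppose that $g_i>0$. Then $z_i\ge3NG-(N-1)G>2NG$, so $x_i>2NG$. The case $g_i<0$ is symmetric. \hfill$\Box$

\end{document}
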